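# Variational Inclusions and Minimax Relations on Products: the Admissible Targets

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine the closed sets $M$ for which the Ky Fan inclusion $F_1(x,y_1)\times\dots\times F_n(x,y_n)\subset M$ is always solvable on a product of compact convex sets, assuming that it holds for $y=x$ and defines a closed set of $x$ for each $y$. For factors that are Nikodem convex in $y_i$, the condition is that any two points outside $M$ be joined outside $M$ by a path along which each coordinate travels monotonically on its own segment. For real quasi-concave factors, $M$ must be a lower set. If closedness is relaxed to transfer closedness, the complement of $M$ must be convex, respectively a product of upper half-lines or lines. We deduce a minimax inequality for lower semicontinuous sums of quasi-concave functions of separate variables, and an equilibrium theorem for games with quasi-convex losses in which continuity is required only of the aggregator.

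*Keywords:* KKM theorem, variational inclusions, minimax inequalities, monotone path-connected sets, non-cooperative equilibria.

*2020 Mathematics Subject Classification:* Primary 49J35, 47J22; Secondary 52A30, 91A10.

## 1. Introduction

Our purpose is to find the target sets for which a variational inclusion assembled from separate factors always has a solution. The problem is the following:

given nonempty compact convex sets $K_1,\dots,K_n$ with product $K$, a closed subset $M$ of a product $Y_1\times\dots\times Y_n$ of Hausdorff topological vector spaces, and multimaps $F_i:K\times K_i\multimap Y_i$ with nonempty values such that $F(x,y)=\prod_i F_i(x,y_i)$ satisfies $F(x,x)\subset M$ for all $x$, find $x_o\in K$ with

$$F(x_o,y)\subset M\quad\text{for every }y\in K.$$

The question is suggested by the work of Benedetti and Martellotti [5], which extends the set-valued Ky Fan inequalities of Kristály and Varga [12]. Theorem 3.1 of [5] allows an arbitrary closed target, and requires continuity only of the inclusion itself:

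**(C)** the set $\Theta(y)=\{x\in K: F(x,y)\subset M\}$ is closed in $K$ for every $y\in K$.

In Remark 3.4 of that paper this is relaxed, following Tian [18], to the transfer condition

**(T)** $\bigcap_{y\in K}\Theta(y)=\bigcap_{y\in K}\overline{\Theta(y)}$.

Products enter in their equilibrium result, Theorem 6.12. There the factors are the gains of the players, and two targets appear: continuity is imposed for the half-space $\{\sum t_i\le0\}$, and convexity for the orthant $\{\max t_i\le 0\}$. The convexity hypothesis is a transfer condition on all the variables together, and it holds automatically as soon as an equilibrium exists. It is natural to ask for which targets it can be replaced by ordinary convexity of each factor.

We answer this for three of the classical notions of multivalued convexity recalled in [5, Section 4]. Call a set *asynchronously convex* if any two of its points are joined inside it by a path along which each coordinate runs monotonically through its own segment, at its own pace. By the results of Sections 3 and 4, all the problems of a given class are solvable if and only if the complement $M^c$ is as follows.

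| Each $F_i(x,\cdot)$ is | under (C) | under (T) |
|---|---|---|
| Nikodem convex | asynchronously convex | convex |
| Borwein concave, $Y_i=\mathbb R$ | an upper set | a convex upper set |
| multivalued quasi-concave, $Y_i=\mathbb R$ | an upper set | $\prod_i(c_i,+\infty)$, $c_i\in[-\infty,+\infty]$ |

Under (T), therefore, the only admissible targets are those to which Fan's KKM theorem [9] applies directly. Under (C), when $n\ge2$, there are in general many more, although no regularity in $x$ is required of any single factor.

Section 5 contains the scalar consequences. In particular, Fan's inequality [10]

$$\min_{x\in K}\sup_{y\in K}\Phi(x,y)\le\sup_{x\in K}\Phi(x,x)$$

holds for $\Phi(x,y)=\sum_i\phi_i(x,y_i)$ whenever each $\phi_i$ is quasi-concave in $y_i$ and the sum is lower semicontinuous in $x$. Such sums are seldom quasi-concave. By a theorem of Debreu and Koopmans [8], for nonconstant terms on open convex subsets of Euclidean spaces, this would force all the terms but one to be concave.

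In Section 6 we turn to games. The equilibrium theorems based on the aggregator of Nikaidô and Isoda [15], such as those in [4] and [5], assume some form of concavity of an aggregator. Those of Reny [16, 17], McLennan, Monteiro and Tourky [14] and Barelli and Meneghel [2] place convexity on the single players, but require them to secure payoff levels. We prove that the continuity and coercivity hypotheses of [5, Theorem 6.12] suffice for every game with quasi-convex losses. This covers games that are neither better-reply secure nor continuously secure, and the main theorem of [16] follows from the same minimax inequality. A three-person example shows that the diagonal transfer continuity of [4] does not suffice.

The tools are two KKM-type theorems, proved in Section 2. The geometric notion involved is not new when all the factors are real lines. Asynchronously convex sets are then the monovex sets of Buhovsky, Solan and Solan [7], who proved that the open ones are contractible. They are closely related to the monotone path-connected sets of approximation theory [1] and to the semi-monotone sets of Basu, Gabrielov and Vorobjov [3]. Minimax inequalities under contractibility assumptions are due to McClendon [13] and Horvath [11]. To our knowledge, neither the classification above nor the inequality for sums has appeared before.

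## 2. KKM-type theorems on products

All topological vector spaces are real and Hausdorff. From now on $K=K_1\times\dots\times K_n$ is a product of nonempty convex subsets of such spaces, not necessarily compact. We write $(u,a_{-i})$ for the point obtained from $a$ by replacing $a_i$ with $u$. We put $\mathbf 0=(0,\dots,0)$, $\mathbf 1=(1,\dots,1)$ and

$$[a,b]_\lambda=\big((1-\lambda_i)a_i+\lambda_ib_i\big)_{i=1}^n,\qquad \lambda\in[0,1]^n.$$

A direct computation gives

$$\big[[a,b]_\lambda,[a,b]_\mu\big]_\nu=[a,b]_{[\lambda,\mu]_\nu}.\tag{1}$$

A *grid* is a product $B=\prod B_i$ of nonempty finite sets $B_i\subset K_i$. Its convex hull is the polytope $\operatorname{co}B=\prod\operatorname{co}B_i$.

**Definition 2.1.** A set $P\subset K$ is said to be

1. *separately convex* if it contains the segment joining any two of its points that differ in only one coordinate;
2. *asynchronously convex* if for every $a,b\in P$ there is a continuous map $\lambda:[0,1]\to[0,1]^n$ with nondecreasing components such that $\lambda(0)=\mathbf 0$, $\lambda(1)=\mathbf 1$ and $[a,b]_{\lambda(t)}\in P$ for all $t$;
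3. *nested* if, for each $i$, the sections $\{y_{-i}:(u,y_{-i})\in P\}$, $u\in K_i$, are totally ordered by inclusion (for $n=1$ this is no restriction);
4. *finitely open* if $P\cap\operatorname{co}B$ is open in $\operatorname{co}B$ for every grid $B$.

A separately convex set that contains a grid also contains its convex hull, as one sees by convexifying one coordinate at a time.

**Example 2.2.** Convex sets are asynchronously convex. So is every *upper set* $P\subset\mathbb R^n$, that is, every set with $P+\mathbb R^n_+\subset P$: one passes from $a$ to $b$ through their coordinatewise maximum. Complements of upper sets are called *lower sets*. In $\mathbb R^n$ asynchronous convexity is preserved by increasing homeomorphisms of the single coordinates. Hence $\{t\in\mathbb R^2:\sqrt{|t_1|}+\sqrt{|t_2|}<1\}$ is asynchronously convex, although it is not convex, upper or lower.

We shall work with the following intermediate value property of a set $P\subset K$.

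**(I)** For every $a,b\in P$, every index $i$ and every $t\in[0,1]$ there is $\lambda\in[0,1]^n$ with $\lambda_i=t$ and $[a,b]_\lambda\in P$.

A set with property (I) is separately convex, and its projection on each factor is convex. The property passes to sections and to intersections with products of convex sets. The next lemma is akin to the characterizations of semi-monotone sets in [3].

**Lemma 2.3.** *A finitely open set $P\subset K$ is asynchronously convex if and only if it has property (I).*

**Proof.** Necessity follows from the intermediate value theorem. Conversely, assume (I) and fix $a,b\in P$. The set $W=\{\lambda:[a,b]_\lambda\in P\}$ is open in $[0,1]^n$, contains $\mathbf 0$ and $\mathbf 1$, and has property (I) by (1). It is thus enough to prove the following claim: any two points $p,q$ of a relatively open set $W\subset[0,1]^n$ with property (I) are joined in $W$ by a polygonal path with monotone coordinates.

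For $n=1$ the set $W$ is an interval. Let $n>1$. By induction the claim holds for every slice $W\cap\{\lambda_i=t\}$. The first projection is then an open map of $W$ onto an interval, with connected fibres. Hence $W$ is connected, and some polygonal path joins $p$ to $q$ in $W$.

Fix $i$ and suppose, by symmetry, that $p_i\le q_i$. Let $p_i=t_0<\dots<t_m=q_i$ be the values in $[p_i,q_i]$ taken by the $i$-th coordinate at the vertices of the path. Add a vertex wherever an edge crosses one of these levels. For $1\le k\le m$, let $v_k$ be the first vertex at level $t_k$ and let $u_k$ be the preceding vertex, which lies at level $t_{k-1}$. Put $v_0=p$ and $u_{m+1}=q$. The points $v_0,u_1,v_1,\dots,v_m,u_{m+1}$ occur along the path in this order.

For $0\le k\le m$, replace the portion from $v_k$ to $u_{k+1}$ by a monotone polygonal path in the slice at level $t_k$. The $i$-th coordinate becomes monotone, and every coordinate that was monotone remains so. Doing this for $i=1,\dots,n$ proves the claim. □

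With a multimap $\Theta:K\multimap K$ we always associate the sets

$$P(x)=\{y\in K:x\notin\Theta(y)\}.$$

**Definition 2.4.** $\Theta$ is said to be *coercive* if there are a compact set $D\subset K$ and a grid $B^o$ such that $P(x)$ meets $\prod_i(B_i^o\cup\{x_i\})$ for every $x\in K\setminus D$.

This holds when $K$ is compact, and also when $\bigcap_{y\in Y_o}\overline{\Theta(y)}$ is compact for some finite set $Y_o\subset K$, closures being taken in $K$.

**Lemma 2.5.** *If $\Theta$ is closed valued and coercive, and $\bigcap_{y\in K}\Theta(y)=\emptyset$, then there is a grid $B$ such that $P(x)\cap\operatorname{co}B\ne\emptyset$ for every $x\in\operatorname{co}B$.*

**Proof.** Finitely many open sets $K\setminus\Theta(y^k)$ cover $D$. Let $B$ be a grid containing $B^o$ and all the $y^k$, and let $x\in\operatorname{co}B$. If $x\in D$, some $y^k$ belongs to $P(x)$. Otherwise $P(x)$ meets $\prod_i(B_i^o\cup\{x_i\})\subset\operatorname{co}B$. □

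**Theorem 2.6.** *Let $\Theta:K\multimap K$ be a multimap such that*

1. *$\Theta$ is closed valued and coercive;*
2. *$x\in\Theta(x)$ for every $x\in K$;*
3. *$P(x)$ is finitely open and asynchronously convex for every $x\in K$.*

*Then $\bigcap_{y\in K}\Theta(y)\neq\emptyset$.*

**Proof.** Suppose not. Take $B$ as in Lemma 2.5, and put $\Delta=\prod\Delta_i=\operatorname{co}B$ and $Q(x)=P(x)\cap\Delta$ for $x\in\Delta$. The values of $Q$ are nonempty and have property (I).

We first show that the graph of $Q$ is open in $\Delta\times\Delta$. Let $y\in Q(x)$. By (3) there is a grid $N\subset Q(x)$ whose convex hull is a neighborhood of $y$ in $\Delta$. Since $N$ is finite and $\Theta$ is closed valued, $N\subset Q(z)$ for all $z$ near $x$. For such $z$, separate convexity gives $\operatorname{co}N\subset Q(z)$.

We now select one coordinate at a time. The projection $Q_1(x)$ of $Q(x)$ on $\Delta_1$ is nonempty and convex, and the sets $\{x:v\in Q_1(x)\}$, $v\in\Delta_1$, form an open cover of $\Delta$. As in Browder [6], a finite partition of unity $(p_v)$ subordinate to this cover yields a continuous selection $s_1(x)=\sum_v p_v(x)v$ of $Q_1$. If $n>1$, the multimap

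$$x\mapsto\{y_{-1}:(s_1(x),y_{-1})\in Q(x)\}$$

again has open graph and nonempty values with property (I), so the step can be repeated.

After $n$ steps we have a continuous selection $s:\Delta\to\Delta$ of $Q$. By Brouwer's theorem $x=s(x)\in P(x)$ for some $x$, contradicting (2). □

Once the graph is known to be open, the existence of a selection is to be expected from [7] and [13]. The level sets of discontinuous quasi-concave functions, however, need not be finitely open. For them we replace openness by an order. Comparisons of finitely many deviations by means of a total order also play a role in [14] and [16].

**Lemma 2.7.** *Let $X$ be a compact Hausdorff space and $Q:X\multimap K$ a multimap with nonempty nested values such that $\{x:y\in Q(x)\}$ is open for every $y$. Then there are finite sets $S_i\subset K_i$ and continuous partitions of unity $(p_{i,v})_{v\in S_i}$ on $X$ such that*

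$$\prod_{i=1}^nS_i(x)\subset Q(x)\quad\text{for every }x\in X,$$

*where $S_i(x)=\{v\in S_i:x\in\operatorname{supp}p_{i,v}\}$.*

**Proof.** For $v\in K_1$, let $U_v$ be the set of those $x$ for which $Q(x)$ contains a point with first coordinate $v$. These sets are open and cover $X$. Choose a finite subcover, indexed by $S_1$, and a partition of unity with $\operatorname{supp}p_{1,v}\subset U_v$. This settles the case $n=1$.

For $n>1$ put

$$Q'(x)=\{w\in K_2\times\dots\times K_n:S_1(x)\times\{w\}\subset Q(x)\}.$$

This is the intersection of a finite nonempty chain of nonempty sections of $Q(x)$. It therefore equals one of them, and so it is nonempty and nested.

Let $w\in Q'(x)$. For $z$ near $x$ the finite set $S_1(x)\times\{w\}$ is contained in $Q(z)$. Moreover $S_1(z)\subset S_1(x)$ for $z$ near $x$, because the supports are closed. Hence $w\in Q'(z)$. The induction hypothesis applies to $Q'$ and provides the remaining partitions of unity. □

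As a consequence, when the sets $P(x)$ are nested, the KKM condition is needed only for grids.

**Theorem 2.8.** *Let $\Theta:K\multimap K$ be a multimap such that*

1. *$\Theta$ is closed valued and coercive;*
2. *$\operatorname{co}B\subset\bigcup_{y\in B}\Theta(y)$ for every grid $B$;*
3. *$P(x)$ is nested for every $x\in K$.*

*Then $\bigcap_{y\in K}\Theta(y)\ne\emptyset$.*

**Proof.** Suppose not, and let $\Delta$ be the convex hull of the grid given by Lemma 2.5. Apply Lemma 2.7, with $\Delta$ in place of both $X$ and $K$, to $Q(x)=P(x)\cap\Delta$. The map $s:\Delta\to\Delta$ with components $s_i(x)=\sum_{v\in S_i}p_{i,v}(x)v$ is continuous, so it has a fixed point $x$. Then $x$ lies in the convex hull of the grid $\prod S_i(x)$, which is contained in $P(x)$. This contradicts (2). □

**Example 2.9.** Condition (3) cannot be replaced by separate convexity in either theorem. On $K=[0,1]^2$ let

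$$\Theta(y)=\{x:(y_1-x_1)(2y_2-1)\le0\}.$$

These sets are closed. Each $P(x)$ is open, is separately convex and does not contain $x$, so the KKM condition holds for grids. Nevertheless $\Theta(\mathbf 0)=\{x_1=0\}$ and $\Theta(\mathbf 1)=\{x_1=1\}$ are disjoint.

## 3. Variational inclusions with separate factors

In this section and the next, $Y=Y_1\times\dots\times Y_n$ is a product of topological vector spaces, $C_i\subset Y_i$ are convex cones containing $0$, and $C=\prod C_i$.

**Definition 3.1.** A multimap $G:K_i\multimap Y_i$ is said to be *$C_i$-concave* if

$$(1-t)G(u)+tG(v)\subset G((1-t)u+tv)-C_i$$

for all $u,v\in K_i$ and $t\in[0,1]$. When $Y_i=\mathbb R$, it is said to be *multivalued quasi-concave* if, for all such $u,v,t$ and all $a\in G(u)$, $b\in G(v)$, the set $G((1-t)u+tv)$ contains a number not smaller than $\min\{a,b\}$.

For $C_i=\{0\}$ the first notion is Nikodem convexity, which for a single valued map means that the map is affine. For $Y_i=\mathbb R$ and $C_i=\mathbb R_+$ it is Borwein concavity, which implies multivalued quasi-concavity (see [5, Definitions 4.1–4.3]).

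**Definition 3.2.** A *system* with target $M\subset Y$ consists of a product $K$ and of multimaps $F_i:K\times K_i\multimap Y_i$ with nonempty values, called its *factors*, such that $F(x,y)=\prod_iF_i(x,y_i)$ satisfies $F(x,x)\subset M$ for every $x$. We put $\Theta(y)=\{x:F(x,y)\subset M\}$. A *solution* is a point of $\bigcap_y\Theta(y)$, and the system is *coercive* if $\Theta$ is.

Concavity properties of a factor always refer to $F_i(x,\cdot)$, for every fixed $x$.

**Theorem 3.3.** *For a closed set $M\subset Y$ the following are equivalent:*

1. *$M-C\subset M$, and $M^c$ is asynchronously convex;*
2. *every coercive system with target $M$ that has $C_i$-concave factors and satisfies (C) has a solution;*
3. *every system with target $M$ on $K=[0,1]^n$ whose factors are single valued, jointly continuous and $C_i$-concave has a solution.*

**Proof.** (1)⇒(2). Since $M-C\subset M$, replacing $F_i$ by $F_i-C_i$ does not change $\Theta$. We may thus assume that each $F_i(x,\cdot)$ has convex graph. We verify condition (3) of Theorem 2.6 for

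$$P(x)=\{y:F(x,y)\cap M^c\neq\emptyset\}.$$

Let $y,y'\in P(x)$, and choose $a\in F(x,y)\cap M^c$ and $b\in F(x,y')\cap M^c$. For every $\lambda\in[0,1]^n$ we have $[a,b]_\lambda\in F(x,[y,y']_\lambda)$. Hence $P(x)$ inherits property (I) from $M^c$.

Next let $\Delta=\operatorname{co}B$ for a grid $B$, let $y\in P(x)\cap\Delta$, and let $a\in F(x,y)\cap M^c$. Choose a point of $F(x,v)$ for each $v\in B$, and let $L$ be the convex hull of these points. Then $L$ is compact, and $F(x,w)$ meets $L$ for every $w\in\Delta$, by convexity of the graph. Since $M^c$ is open, $(1-\varepsilon)a+\varepsilon L\subset M^c$ for some $\varepsilon\in(0,1)$. It follows that

$$(1-\varepsilon)y+\varepsilon\Delta\subset P(x).$$

The left-hand side is a neighborhood of $y$ in $\Delta$, because near $y$ the polytope $\Delta$ coincides with a cone with vertex $y$. Thus $P(x)$ is finitely open. By Lemma 2.3 it is asynchronously convex, and Theorem 2.6 gives a solution.

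(2)⇒(3). Such a system is coercive, and it satisfies (C) because $M$ is closed.

(3)⇒(1). Suppose first that $M-C\not\subset M$. Subtracting one coordinate at a time, we find $m\in M$, an index $i$ and $c\in C_i$ with $(m_i-c,m_{-i})\notin M$. Put

$$f_i(x,y_i)=m_i-2|y_i-x_i|\,c,\qquad f_j(x,y_j)=m_j\quad(j\neq i).$$

These factors are as in (3), and $f(x,x)=m$. For every $x$ there is $y$ with $|y_i-x_i|=1/2$, and then $f(x,y)\notin M$. So there is no solution.

Suppose now that $M^c$ is not asynchronously convex. By Lemma 2.3 there are $a,b\in M^c$, an index $i$ and $t\in[0,1]$ such that $[a,b]_\lambda\in M$ for every $\lambda\in[0,1]^n$ with $\lambda_i=t$. Put

$$f_i(x,y_i)=a_i+(t+y_i-x_i)(b_i-a_i),\qquad f_j(x,y_j)=a_j+y_j(b_j-a_j)\quad(j\ne i).$$

These factors are jointly affine, and $f(x,x)\in M$ for every $x$. If $x_i\ge t$, then $f(x,y)=a$ for $y=(x_i-t,\mathbf 0_{-i})$. If $x_i\le t$, then $f(x,y)=b$ for $y=(x_i+1-t,\mathbf 1_{-i})$. Again there is no solution. □

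For quasi-concave factors the target need not be closed, and it may depend on $x$. As in [5], the hypotheses can be shared between two multimaps.

**Theorem 3.4.** *Let $M(x)\subset\mathbb R^n$, $x\in K$, be lower sets, and let $F_i,G_i:K\times K_i\multimap\mathbb R$ be multimaps with nonempty values, with products $F$ and $G$, such that*

1. *$F_i(x,u)\subset G_i(x,u)$ for all $i$, $x\in K$ and $u\in K_i$;*
2. *$G(x,x)\subset M(x)$ for every $x\in K$;*
3. *each $G_i$ is multivalued quasi-concave in the second variable;*
4. *the multimap $\Theta(y)=\{x:F(x,y)\subset M(x)\}$ is closed valued and coercive.*

*Then there exists $x_o\in K$ such that $F(x_o,y)\subset M(x_o)$ for every $y\in K$.*

**Proof.** We apply Theorem 2.8. Fix $x$ and put $H_i(u)=F_i(x,u)-\mathbb R_+$. Since $M(x)$ is a lower set,

$$P(x)=\Big\{y:\prod_iH_i(y_i)\not\subset M(x)\Big\}.$$

The sets $H_i(u)$, $u\in K_i$, are lower subsets of $\mathbb R$, so they form a chain. If $H_i(u)\subset H_i(v)$, the section of $P(x)$ at $y_i=u$ is contained in its section at $y_i=v$. Thus $P(x)$ is nested.

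The set $R(x)=\{y:G(x,y)\not\subset M(x)\}$ contains $P(x)$. We claim that it is separately convex. Let $y,y'\in R(x)$ differ only in the $i$-th coordinate, and choose $a\in G(x,y)\setminus M(x)$ and $b\in G(x,y')\setminus M(x)$. By symmetry assume $a_i\le b_i$. If $w$ lies on the segment from $y$ to $y'$, condition (3) gives $r\in G_i(x,w_i)$ with $r\ge a_i$. Then $(r,a_{-i})\in G(x,w)\setminus M(x)$, which proves the claim.

Now let $B$ be a grid and $x\in\operatorname{co}B$. If $B\subset P(x)$, then $x\in R(x)$, contrary to (2). Hence $x\in\Theta(y)$ for some $y\in B$, and Theorem 2.8 applies. □

**Corollary 3.5.** *For a closed set $M\subset\mathbb R^n$ the following are equivalent:*

1. *$M$ is a lower set;*
2. *every coercive system with target $M$ that has multivalued quasi-concave factors and satisfies (C) has a solution;*
3. *the same holds for Borwein concave factors.*

**Proof.** Theorem 3.4 gives (1)⇒(2), and (2)⇒(3) is clear. Theorem 3.3 with $C=\mathbb R^n_+$ gives (3)⇒(1). □

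**Remark 3.6.** We do not know whether the implication (1)⇒(2) of Theorem 3.3 holds for targets that are not closed. One obstacle is that a monovex set which is neither open nor closed need not be contractible [7].

## 4. Transfer continuity and convexity of the complement

We now replace (C) by (T). Note that a system satisfies (T) and has no solution as soon as two of the sets $\overline{\Theta(y)}$ are disjoint. To produce such systems we need the following property of nonconvex open sets.

**Lemma 4.1.** *Let $\Omega\subset Y$ be open and not convex. Then there is an index $i$ such that, for every $\lambda\in[0,1]^n$ with $0<\lambda_i<1$, there exist $a,b\in\Omega$ with $[a,b]_\lambda\notin\Omega$.*

**Proof.** Let $\Lambda$ be the set of those $\lambda\in[0,1]^n$ such that $[a,b]_\lambda\in\Omega$ for all $a,b\in\Omega$. It contains $\mathbf 0$ and $\mathbf 1$, and by (1)

$$\lambda,\mu,\nu\in\Lambda\ \Longrightarrow\ [\lambda,\mu]_\nu\in\Lambda.\tag{2}$$

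The set $\Lambda$ is closed. Indeed, let $\lambda^k\in\Lambda$ converge to $\lambda$, and let $a,b\in\Omega$. The vectors $d_k=[a,b]_\lambda-[a,b]_{\lambda^k}$ tend to $0$, so $a+d_k$ and $b+d_k$ lie in $\Omega$ for large $k$. Hence $[a,b]_\lambda=[a+d_k,b+d_k]_{\lambda^k}\in\Omega$.

If $\lambda,\nu\in\Lambda$, then (2) shows that $\mathbf 1-\lambda=[\mathbf 1,\mathbf 0]_\lambda$ and $\lambda\oplus\nu:=[\lambda,\mathbf 1-\lambda]_\nu$ belong to $\Lambda$. This operation obeys the familiar rule for the parity of two independent biased bits:

$$1-2(\lambda\oplus\nu)_j=(1-2\lambda_j)(1-2\nu_j).$$

Suppose that the conclusion fails. Then for each $i$ there is $\lambda^i\in\Lambda$ with $0<\lambda^i_i<1$. The point $\mu=\lambda^1\oplus\dots\oplus\lambda^n\in\Lambda$ satisfies $|1-2\mu_j|<1$ for all $j$. The iterates $\mu\oplus\dots\oplus\mu$ therefore converge to $\frac12\mathbf 1$, and so $\frac12\mathbf 1\in\Lambda$. By (2), $t\mathbf 1\in\Lambda$ for every dyadic $t\in[0,1]$, and by closedness for every $t\in[0,1]$. This means that $\Omega$ is convex, a contradiction. □

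**Theorem 4.2.** *For a closed set $M\subset Y$ the following are equivalent:*

1. *$M-C\subset M$, and $M^c$ is convex;*
2. *every system with target $M$ on a compact $K$ that has $C_i$-concave factors and satisfies (T) has a solution.*

**Proof.** (1)⇒(2) is the classical argument. As in Theorem 3.3, we may assume that $F(x,\cdot)$ has convex graph. Then $P(x)$ is convex and does not contain $x$, so $\Theta$ is a KKM multimap. By [9] the compact sets $\overline{\Theta(y)}$ have a common point, which is a solution by (T).

(2)⇒(1). Since (C) implies (T), condition (3) of Theorem 3.3 holds, and so $M-C\subset M$. Suppose that $M^c$ is not convex, and take $i$ as in Lemma 4.1. Applying the lemma to $\lambda=(\frac12,\mathbf 0_{-i})$, we find $a^o\notin M$ and $m^o\in M$ that differ only in the $i$-th coordinate.

Let $K=[0,1]^n$. For every $x\in K$ with $0<x_i<1$, choose $a(x),b(x)\notin M$ such that $[a(x),b(x)]_x\in M$. Define

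$$f(x,y)=\begin{cases}[a(x),b(x)]_y&\text{if }0<x_i<1,\\ m^o+|y_i-x_i|\,(a^o-m^o)&\text{if }x_i\in\{0,1\}.\end{cases}$$

For fixed $x$, the $j$-th component of $f(x,y)$ is an affine function of $y_j$ alone, and $f(x,x)\in M$. Moreover $\Theta(\mathbf 0)=\{x_i=0\}$ and $\Theta(\mathbf 1)=\{x_i=1\}$. The system thus satisfies (T) and has no solution. □

**Theorem 4.3.** *For a closed set $M\subset\mathbb R^n$ the following are equivalent:*

1. *$M^c=\prod_i(c_i,+\infty)$ for some $c_i\in[-\infty,+\infty]$;*
2. *every system with target $M$ on a compact $K$ that has multivalued quasi-concave factors and satisfies (T) has a solution.*

**Proof.** Under (1), $P(x)$ is the product of the convex sets $\{u:F_i(x,u)\cap(c_i,+\infty)\ne\emptyset\}$, and we conclude as in Theorem 4.2.

Assume (2). By Theorem 4.2 with $C=\mathbb R^n_+$, the open set $\Omega=M^c$ is an upper set. It is enough to show that $\Omega$ is closed under the coordinatewise minimum $\wedge$. Indeed, suppose so, and let $t$ belong to the product of the projections of $\Omega$. Choose $a^i\in\Omega$ with $a^i_i=t_i$. Then $t\ge a^1\wedge\dots\wedge a^n\in\Omega$, so $t\in\Omega$. Thus $\Omega$ is the product of its projections, which are open upper subsets of $\mathbb R$.

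Suppose then that $a,b\in\Omega$ and $a\wedge b\in M$. Raise the coordinates of $a\wedge b$ to those of $a$, one at a time. This yields $m'\in M$ with $m'\ge a\wedge b$ and $m'+\alpha e_i\in\Omega$, where $\alpha>0$, $a_i>b_i$, and $e_i$ is the $i$-th unit vector. The vector $d=b-a\wedge b$ is nonnegative, $d_i=0$, and $m'+d\in\Omega$. Adding its coordinates to $m'$ one at a time, we obtain $m\ge m'$, an index $j\ne i$ and $\beta>0$ such that

$$m\in M,\qquad m+\alpha e_i\in\Omega,\qquad m+\beta e_j\in\Omega.$$

We may take $i=1$ and $j=2$. Let $K=[0,1]^n$ and let $\chi$ be the indicator function of $(0,+\infty)$. Put $\sigma(x)=1$ if $x_1\ge x_2$, and $\sigma(x)=-1$ otherwise. Define $f_k=m_k$ for $k>2$, and

$$f_1(x,y_1)=m_1+\alpha\chi\big(\sigma(x)(x_1-y_1)\big),\qquad f_2(x,y_2)=m_2+\beta\chi\big(\sigma(x)(y_2-x_2)\big).$$

The factors are monotone in the second variable, hence quasi-concave, and $f(x,x)=m$. If $\max\{x_1,x_2\}>0$, one of the two indicators equals $1$ at $y=\mathbf 0$. If $\min\{x_1,x_2\}<1$, one of them equals $1$ at $y=\mathbf 1$. Therefore

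$$\Theta(\mathbf 0)\subset\{x_1=x_2=0\},\qquad\Theta(\mathbf 1)\subset\{x_1=x_2=1\}.$$

The system satisfies (T) and has no solution, contradicting (2). □

This completes the table in the Introduction. Its first row is given by Theorems 3.3 and 4.2 with $C=\{0\}$. The second is given by Corollary 3.5 and Theorem 4.2 with $C=\mathbb R_+^n$, and the third by Corollary 3.5 and Theorem 4.3.

## 5. Minimax relations

We now take as targets the sublevel sets of a function. A function on $\mathbb R^n$ is called nondecreasing if it is nondecreasing in each variable.

**Theorem 5.1.** *Let $\mu\in\mathbb R$, $A:K\times\mathbb R^n\to\mathbb R$ and $\phi_i,\psi_i:K\times K_i\to\mathbb R$, and put $\Phi(x,y)=A(x,\phi_1(x,y_1),\dots,\phi_n(x,y_n))$. Assume that*

1. *$A(x,\cdot)$ is nondecreasing for every $x$, and $\phi_i\le\psi_i$ for every $i$;*
2. *$A(x,\psi_1(x,x_1),\dots,\psi_n(x,x_n))\le\mu$ for every $x\in K$;*
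3. *each $\psi_i$ is quasi-concave in the second variable;*
4. *the multimap $\Theta(y)=\{x:\Phi(x,y)\le\mu\}$ is closed valued and coercive.*

*Then there exists $x_o\in K$ such that $\Phi(x_o,y)\le\mu$ for every $y\in K$.*

**Proof.** Apply Theorem 3.4 with $F_i=(-\infty,\phi_i]$, $G_i=(-\infty,\psi_i]$ and $M(x)=\{t:A(x,t)\le\mu\}$. □

**Corollary 5.2.** *Let $K$ be compact and let $\phi_i:K\times K_i\to\mathbb R$ be maps such that*

1. *each $\phi_i$ is quasi-concave in the second variable;*
2. *$x\mapsto\sum_i\phi_i(x,y_i)$ is lower semicontinuous for every $y\in K$.*

*Then*

$$\min_{x\in K}\ \sum_{i=1}^n\sup_{y_i\in K_i}\phi_i(x,y_i)\le\sup_{x\in K}\sum_{i=1}^n\phi_i(x,x_i).$$

**Proof.** The function to be minimized is a supremum of lower semicontinuous functions, so the minimum exists. If the right-hand side is finite, call it $\mu$ and apply Theorem 5.1 with $\psi_i=\phi_i$ and $A(x,t)=\sum t_i$. □

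For $n=1$ this is the inequality of [10]. We can also say exactly which lower semicontinuous functions may replace the sum. Given a class of factors, say that $A:\mathbb R^n\to\mathbb R$ has the *Ky Fan property* if

$$\min_{x\in K}\sup_{y\in K}\Phi(x,y)\le\sup_{x\in K}\Phi(x,x)$$

whenever $K$ is compact, the maps $\phi_i(x,\cdot)$ belong to the class, and $\Phi(x,y)=A(\phi_1(x,y_1),\dots,\phi_n(x,y_n))$ is lower semicontinuous in $x$.

**Theorem 5.3.** *Let $A:\mathbb R^n\to\mathbb R$ be lower semicontinuous. Then*

1. *$A$ has the Ky Fan property for affine factors if and only if all the sets $\{A>\mu\}$ are asynchronously convex;*
2. *$A$ has the Ky Fan property for concave factors, or equivalently for quasi-concave factors, if and only if it is nondecreasing.*

**Proof.** The sets $M_\mu=\{A\le\mu\}$ are closed, and they are all lower sets exactly when $A$ is nondecreasing. Sufficiency follows from Theorem 3.3 and Corollary 3.5 applied to $M_\mu$, with $\mu=\sup_x\Phi(x,x)$ when this is finite.

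Conversely, suppose that the stated condition fails for some $M_\mu$. Theorem 3.3, with $C=\{0\}$ or $C=\mathbb R^n_+$, provides continuous factors on the cube, affine or concave respectively, such that

$$\Phi(x,x)\le\mu<\sup_y\Phi(x,y)\quad\text{for every }x.$$

The function $\Phi$ is lower semicontinuous in $x$, so the minimum of $\sup_y\Phi(\cdot,y)$ is attained and exceeds $\mu$. □

## 6. Applications to non-cooperative equilibria

Consider an $n$-person game with strategy sets $K_i$ and loss functions $f^i:K\to\mathbb R$. The gain of player $i$ from a deviation, and the aggregator, are

$$\varphi_i(x,y_i)=f^i(x)-f^i(y_i,x_{-i}),\qquad\varphi(x,y)=\sum_{i=1}^n\varphi_i(x,y_i).$$

A point $x$ is a non-cooperative equilibrium if $\varphi_i(x,y_i)\le0$ for all $i$ and all $y_i\in K_i$.

**Theorem 6.1.** *Assume that*

1. *the set $\{x\in K:\varphi(x,y)>0\}$ is open in $K$ for every $y\in K$;*
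2. *for each $i$ there are a compact set $D_i\subset K_i$ and a nonempty finite set $B_i\subset K_i$ such that, for every $x\in K$ with $x_i\notin D_i$, some $u\in B_i$ satisfies $\varphi_i(x,u)>0$;*
3. *each $f^i$ is quasi-convex in $x_i$.*

*Then there exists a non-cooperative equilibrium. The same holds if in (1) the sum $\varphi$ is replaced by $A(\varphi_1,\dots,\varphi_n)$, where $A:\mathbb R^n\to\mathbb R$ is nondecreasing and $A(0)\le0<A(te_i)$ for all $i$ and all $t>0$.*

**Proof.** We apply Theorem 5.1 with $\phi_i=\psi_i=\varphi_i$ and $\mu=0$. Each $\varphi_i(x,\cdot)$ is quasi-concave and vanishes at $x_i$, and $\Theta$ is closed valued by (1).

If $\varphi_i(x,u)>0$, then for $y=(u,x_{-i})$ we have $\Phi(x,y)=A(\varphi_i(x,u)e_i)>0$. Together with (2), this shows that $\Theta$ is coercive, with $D=\prod D_i$ and $B^o=\prod B_i$. It also shows that the point $x_o$ given by Theorem 5.1 is an equilibrium. □

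**Remark 6.2.** Condition (1) is hypothesis (1) of [5, Theorem 6.12]. Condition (2) holds for compact games, and it follows from hypothesis (2) of that theorem, relative compactness being understood in $K_i$. Hypothesis (3) of that theorem asks for a diagonally transfer quasi-concave majorant of $\max_i\varphi_i$ vanishing on the diagonal. If an equilibrium exists, $\max_i\varphi_i$ is itself such a majorant, since every finite set can be transferred to the equilibrium. Theorem 6.1 thus shows that this hypothesis is redundant for quasi-convex losses.

The next example is elementary. Its only purpose is to separate the hypotheses of Theorem 6.1 from the usual ones.

**Example 6.3.** Let $K_1=K_2=[-1,1]$, let $\chi$ be the indicator function of $(0,+\infty)$, and for $\{i,j\}=\{1,2\}$ put

$$f^i(x)=x_i(1-\chi(x_j))+3\chi(x_i).$$

Each loss is nondecreasing in the player's own strategy. Rearranging the terms,

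$$\varphi(x,y)=\sum_{i=1}^2\Big[(x_i-y_i)(1-\chi(x_j))+3\chi(x_j)\Big]-3\chi(y_1)-3\chi(y_2).$$

Each bracket is continuous and at most $2$ on the closed set $\{x_j\le0\}$, and equals $3$ elsewhere. Hence $\varphi(\cdot,y)$ is lower semicontinuous, and Theorem 6.1 applies.

On the other hand, $x=(\frac12,\frac12)$ is the midpoint of $(0,1)$ and $(1,0)$. At both of these deviations the sum and the maximum of the gains equal $3$. So neither aggregator has a majorant that vanishes on the diagonal and is diagonally quasi-concave in the sense of [19].

Furthermore, the origin is not an equilibrium, and both losses vanish there. No strategy gives player $i$ a negative loss against any $x_j>0$. Thus no player can secure an improvement near the origin, even with a variable deviation. The game is neither better-reply secure [16] nor continuously secure [2].

**Remark 6.4.** Theorem 5.1 also contains the main theorem of [16]. Let $K$ be compact, and let the payoffs $u_i=-f^i$ be bounded and quasi-concave in $x_i$. Let $\Gamma$ be the closure of the graph of $(u_1,\dots,u_n)$. Reny's envelopes

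$$v_i(x,y_i)=\sup_{U}\inf_{z\in U}u_i(y_i,z_{-i}),$$

where $U$ runs over the neighborhoods of $x$, are lower semicontinuous in $x$ and quasi-concave in $y_i$, and $v_i(x,x_i)\le u_i(x)$. Take $\phi_i=\psi_i=v_i$, $\mu=0$ and

$$A(x,t)=\min_{w:(x,w)\in\Gamma}\ \max_i\,(t_i-w_i).$$

The set $\Theta(y)$ is closed, being the projection of the compact set $\{(x,w)\in\Gamma:v_i(x,y_i)\le w_i\text{ for all }i\}$. Theorem 5.1 and the compactness of $\Gamma$ give $(x_o,w)\in\Gamma$ with $\sup_{y_i}v_i(x_o,y_i)\le w_i$ for all $i$. Better-reply security says precisely that such an $x_o$ is an equilibrium.

Finally, condition (1) of Theorem 6.1 cannot be relaxed to diagonal transfer continuity [4], which is condition (T) for the sets $\{x:\varphi(x,y)\le0\}$. Reny [17] gave a three-person counterexample for the weaker condition in which the sum of the gains is replaced by their maximum. The following one works for the sum.

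**Example 6.5.** Let $K=[-1,1]^3$. Put $s(t)=1$ for $t>0$ and $s(t)=-1$ for $t\le0$, and let

$$f^1(x)=f^2(x)=-e^{s(x_3)(x_1+x_2)},\qquad f^3(x)=x_3(x_1+x_2).$$

Each loss is continuous and monotone in the player's own strategy. At an equilibrium, $x_3>0$ would force $x_1=x_2=1$ and then $x_3=-1$. Likewise $x_3\le0$ would force $x_1=x_2=-1$ and then $x_3=1$. So there is no equilibrium.

We show that for every $x$ there is $y$ such that $\varphi(\cdot,y)>0$ near $x$. If $x_3\ne0$, this holds because $x$ is not an equilibrium and every $\varphi(\cdot,y)$ is continuous at $x$. Let $x_3=0$. At each point $z$, the value $\varphi(z,y)$ is given by one of the two continuous functions

$$\varphi^\pm(z,y)=e^{\pm(y_1+z_2)}+e^{\pm(z_1+y_2)}-2e^{\pm(z_1+z_2)}+(z_3-y_3)(z_1+z_2).$$

It is therefore enough to make both of them positive at $z=x$. If $x_1+x_2\neq0$, take $y=(x_1,x_2,-s(x_1+x_2))$, which gives $\varphi^\pm(x,y)=|x_1+x_2|$. If $x_1+x_2=0$, take $y=(r,-r,0)$ with $r\in[-1,1]\setminus\{x_1\}$, which gives

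$$\varphi^\pm(x,y)=2\cosh(r-x_1)-2>0.$$

Hence the game is compact and diagonally transfer continuous, its losses are quasi-convex, and it has no equilibrium.
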